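# The Spectral Error of Randomized Subspace Iteration for Any Matrix and Any Number of Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the spectral norm error of randomized subspace iteration with a Gaussian sampling matrix, for any number of views $v\ge2$ and any singular values. First, a scalar equation gives a predicted error $\rho$. The median error is always within an absolute constant factor of $\rho$. The expected error is $(1+O(V^{-1/2}))\rho$ once an explicit measure $V$ of the effective oversampling exceeds an absolute constant. Secondly, the number of samples needed for a given tolerance is located from both sides, in a window whose order is at most one plus the square root of the required oversampling. Thirdly, we give a closed-form bound that is smaller than Bjarkason's bound for the half-power scheme at all parameter values. No implied constant depends on the matrix, the sketch size or the number of views.

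## 1. Introduction

Randomized subspace iteration finds a low-rank approximation of a matrix $A$ by applying $A$ and $A^*$ alternately to a block of random vectors [9]. Each application is called a view. Bjarkason [3] formulated the method for any number of views $v\ge2$, and extended the expected error bound of Halko, Martinsson and Tropp [9] from even to odd $v$.

### 1.1. Motivation

Allowing any number of views lets the user stop as soon as another view is not worth its cost. Upper bounds alone cannot identify that point, since a drop in the bound need not reflect a drop in the error. Worst-case lower bounds do not identify it either, since they concern other matrices. We therefore seek the error itself, with its leading constant, as a function of the singular values.

### 1.2. Contributions and outline of the paper

Section 2 reduces the problem to a question about random subspaces and quadratic cones. Section 3 reviews the known bounds.

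Section 4 states the results. Theorem 4.1 replaces the upper bound of [3, Thm. 4.1] by two-sided estimates for each matrix. Theorem 4.2 gives the necessary and sufficient sketch size for a tolerance. Theorem 4.3 improves the bound of [3] in its original form. To our knowledge, the leading constant of the spectral error for a general spectrum was not previously known for any $v\ge3$.

Section 5 works out an example. The appendices contain the proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|X\|_s=(\mathbb E|X|^s)^{1/s}$ for a random variable $X$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $A\in\mathbb R^{n_r\times n_c}$ have rank $n$ and compact SVD $U_A\Lambda V_A^*$, with singular values $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\Omega_r\in\mathbb R^{n_c\times k}$ be standard Gaussian. We assume $1\le k<n$, since the error vanishes for $k\ge n$. Put $m=v-1$. The error of the method is

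$$
\mathcal E=\begin{cases}\|A-AQ_rQ_r^*\|,\quad Q_r=\operatorname{orth}\big((A^*A)^q\Omega_r\big),& m=2q,\\[2pt]
\|A-Q_cQ_c^*A\|,\quad Q_c=\operatorname{orth}\big((AA^*)^qA\Omega_r\big),& m=2q+1.\end{cases}
$$

As in [3, 9], this is the projection error in exact arithmetic, before any truncation.

The matrix $G=\Omega_r^*V_A\in\mathbb R^{k\times n}$ is standard Gaussian. For both parities of $m$,

$$\mathcal E=\max\{\|\Lambda x\|:\ \|x\|=1,\ G\Lambda^mx=0\}.$$

For a symmetric $n\times n$ matrix $M$, let $P_k(M)$ be the probability that $\ker G$ contains some $y\ne0$ with $y^*My\ge0$. It is increasing in $M$ for the semidefinite order $\preceq$ and is unchanged by positive scaling. Substituting $y=\Lambda^mx$ gives

$$
\mathbb P[\mathcal E\ge\tau]=P_k(M_\tau),\qquad M_\tau=\operatorname{diag}\Big(\frac{\lambda_j^2-\tau^2}{\lambda_j^{2m}}\Big).\tag{2.1}
$$

We use two published inequalities. The first is Gordon's comparison [6, Lemma 3.1]. Let $\mathcal T$ be a nonempty compact set of unit vectors in $\mathbb R^n$. Let $G$, $g\in\mathbb R^n$, $h\in\mathbb R^k$ and $g_0\in\mathbb R$ be independent and standard Gaussian. Then for all real $t$,

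$$
\mathbb P\Big[\min_{y\in\mathcal T}\|Gy\|+g_0\ge t\Big]\ge\mathbb P\Big[\|h\|-\max_{y\in\mathcal T}g^*y\ge t\Big].\tag{2.2}
$$

The second is Burkholder's inequality [4], combined with those of Doob and Minkowski. For martingale differences $X_i$ and $s\ge2$,

$$
\Big\|\max_j\Big|\sum_{i\le j}X_i\Big|\Big\|_s\le C_s\Big(\sum_i\|X_i\|_s^2\Big)^{1/2}.\tag{2.3}
$$

## 3. Standard error bounds for randomized subspace iteration

The following bound is [3, Thm. 4.1] for odd $v$ and [9, Cor. 10.10] for even $v$.

**Theorem 3.1 (Standard bound on the average spectral error [3, 9]).** *If $k=p+l$ with integers $p,l\ge2$, then*

$$
\mathbb E\,\mathcal E\le\bigg[\Big(1+\sqrt{\frac p{l-1}}\Big)\lambda_{p+1}^m+\frac{\mathrm e\sqrt{p+l}}{l}\Big(\sum_{j>p}\lambda_j^{2m}\Big)^{1/2}\bigg]^{1/m}.
$$

Other upper bounds are due to Gu [7], Musco and Musco [12], and Tropp and Webber [17]. The last of these treats every $v$ and gives

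$$
\mathbb E\,\mathcal E^2\le\lambda_{p+1}^2\Big(1+\frac p{l-1}\sum_{j>p}\frac{\lambda_j^2}{\lambda_{p+1}^2}\Big)^{1/m}.
$$

More is known for two views. Witten and Candès [19] identified the worst-case spectral error, and Epperly and Webber [5] gave sharp worst-case Frobenius bounds. For $v=2$ the error is also the radius of a random section of an ellipsoid. Upper and lower bounds on that radius, which in many cases agree up to constants, appear in [8, 10].

For more views, the sharp results we know for individual matrices concern other measures of error. Akhtiamov, Ghane and Hassibi [1] used Gaussian comparison to obtain asymptotics for the Frobenius error. Wang and Townsend [18] found the distribution of the largest principal angle.

## 4. Sharp error estimates

### 4.1. The predicted sketch size

Let $M$ be symmetric with eigenvalues $a_1\ge\dots\ge a_n$. Call $\mu\ge0$ *admissible* if $\mu a_1<1$, and define

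$$
d_j(\mu)=\frac1{1-\mu a_j},\qquad F(\mu)=\sum_jd_j(\mu),\qquad D(M)=\inf_{\mu\text{ admissible}}F(\mu).
$$

The function $F$ is convex, with $F(0)=n$ and $F'(0)=\operatorname{tr}M$. The number $D(M)$ is increasing in $M$ and is unchanged by positive scaling.

Call $M$ *regular* if $a_1>0>\operatorname{tr}M$. Then $F$ has a unique minimizer $\mu_*>0$. With $d_j=d_j(\mu_*)$, set

$$
W=\sum_jd_j(d_j-1)^2,\qquad\omega=(1+W)^{1/3},\qquad V=\sum_j\frac{d_j(d_j-1)^2}{1+d_j}.
$$

If $M$ is not regular, then either $\operatorname{tr}M\ge0$ and $D=n$, or $M\preceq0$ and $D=\dim\ker M$. In these cases we set $W=V=0$ and $\omega=1$.

The predicted sketch size for a tolerance $\tau>0$ is

$$
D(\tau):=D(M_\tau)=\inf_\mu\sum_{j=1}^n\frac{\lambda_j^{2m}}{\lambda_j^{2m}-\mu(\lambda_j^2-\tau^2)},
$$

where $\mu\ge0$ must keep all denominators positive. The predicted error $\rho$ is defined by

$$
D(\rho)=k+\tfrac12.\tag{4.1}
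$$

If $\lambda_1=\lambda_{k+1}$, then $\mathcal E=\lambda_1$ and there is nothing to estimate. Otherwise (4.1) has exactly one solution, for the following reasons.

The function $D(\tau)$ is nonincreasing and upper semicontinuous. It is continuous on $(0,\lambda_1)$, where the admissible interval is locally bounded and $F$ diverges at its right end. Also $D(\lambda_n)=n$ and $D(\lambda_1)\le k$, so a solution exists. Since $D(\rho)$ is not an integer, $M_\rho$ is regular. Evaluating at its minimizer shows that $D(\tau)<D(\rho)$ for $\tau>\rho$.

### 4.2. Accuracy of subspace iteration

**Theorem 4.1 (Average and typical spectral error).** *There are absolute constants $c,C,V_0>0$ such that the following holds. Let $v\ge2$ and $\lambda_1>\lambda_{k+1}>0$. Let $\rho$ solve (4.1), and let $\omega$ and $V$ belong to $M_\rho$.*

*(a) If $V\ge V_0$, then*

$$
\mathbb E\Big|\frac{\mathcal E}\rho-1\Big|\le\frac{C\omega}V\le\frac{2C}{\sqrt V}.
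$$

*(b) For any value of $V$, we have $\mathbb P[\mathcal E\ge c\rho]\ge\frac34$ and $\mathbb P[\mathcal E\le64\rho]\ge\frac34$.*

*(c) If $\tau>0$ and $s=k-D(\tau)>0$, then $\mathbb E\,\mathcal E\le2^{1/(s+1)}(1+1/s)\,\tau$.*

The proof is in Appendix C.

By (a), no valid upper bound on $\mathbb E\,\mathcal E$ can be smaller than $(1-O(V^{-1/2}))\rho$. Parts (b) and (c) locate the expectation to within one sample even when $V$ is small. Writing $\rho_k$ for the solution of (4.1), they give

$$c\rho_k\le\mathbb E\,\mathcal E\le5\rho_{k-1}\qquad\text{whenever }\lambda_1>\lambda_k.$$

Some condition is needed in (a). For $A=\operatorname{diag}(1,\varepsilon)$, $k=1$ and $v=2$, we have $\mathcal E^2=\varepsilon^2(g_1^2+g_2^2)/(g_1^2+\varepsilon^2g_2^2)$. The median of $\mathcal E$ has order $\varepsilon$, but its mean has order $\varepsilon\log(1/\varepsilon)$.

### 4.3. How many samples does a tolerance require?

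**Theorem 4.2 (Necessary and sufficient sketch size).** *Let $v\ge2$, $\tau>0$ and $y\ge1$, and let $\omega$ belong to $M_\tau$. Then*

$$
\begin{aligned}
k\ge D(\tau)+y\omega\quad&\Longrightarrow\quad\mathbb P[\mathcal E\ge\tau]\le3\mathrm e^{-y/4},\\
k\le D(\tau)-y\omega\quad&\Longrightarrow\quad\mathbb P[\mathcal E<\tau]\le Cy^{-2}.
\end{aligned}
$$

*If $r$ singular values are at least $\tau$, then $\omega\le1+\sqrt{D(\tau)-r}$.*

The proof is in Appendix B. The exact truncated SVD needs rank $r$ to bring the error below $\tau$, so $D(\tau)-r$ is the oversampling that the randomized method requires.

### 4.4. A bound in closed form

Put $\gamma_m=(m-1)^{m-1}/m^m$, with $\gamma_1=1$. Note that $\gamma_m\sim1/(\mathrm em)$.

**Theorem 4.3 (Improved bound for the power and half-power schemes).** *Let $k=p+l$ with integers $p,l\ge1$, and let $S=\sum_{j>p}\lambda_j^{2m}$. Then*

$$
\mathbb E\Big[\mathcal E^{m-1}\big(\mathcal E^2-\lambda_{p+1}^2\big)_+^{1/2}\Big]\le2^{1/(l+1)}\,\frac{\mathrm e\sqrt{k+1}}l\,\sqrt{\gamma_mS}.\tag{4.2}
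$$

*In particular, for $v\ge3$ and $p,l\ge2$,*

$$
\mathbb E\,\mathcal E\le\bigg[\lambda_{p+1}^m+\frac34\cdot\frac{\mathrm e\sqrt{p+l}}l\,\sqrt S\bigg]^{1/m}.\tag{4.3}
$$

The proof is in Appendix A. Compared with Theorem 3.1, the term $\sqrt{p/(l-1)}\,\lambda_{p+1}^m$ has disappeared and the tail term is smaller.

### 4.5. Link to conic geometry and free probability

The form of $D$ has precedents. The condition $k>D(M)$ says that the edge of the free compression of $M$ is negative [13]. The same expression occurs in barrier bounds for roots of derivatives of polynomials [14]. Our contribution is a two-sided estimate at finite size, with no assumption on the spectrum.

For convex cones, the transition in the probability of meeting a random subspace is known from [2]. The cone $\{y:y^*My\ge0\}$ is not convex, so that theory does not apply.

Our upper bound is modelled on the generating function bounds for convex cones in [11]. It takes exponential moments in Gordon's comparison, a device used by Stojnic [16]. Our lower bound follows resolvent potentials while one sample is added at a time, in the spirit of Srivastava and Vershynin [15].

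## 5. Application: the value of a third view

Let $\lambda_j=1/j$, which is the decay rate of the test matrix `PolySlow` in [3]. Let $k\to\infty$ with $n/k\to\infty$, and let $\tau$ have order $1/k$. With $\mu=\nu\tau^{2m-2}$, the quantity $\tau F(\mu)$ is a Riemann sum converging to

$$
I_m(\nu)=\int_0^\infty\frac{dx}{1-\nu x^{2m-2}+\nu x^{2m}},\qquad0<\nu<1/\gamma_m.
$$

For two and three views,

$$
I_1(\nu)=\frac\pi{2\sqrt{\nu(1-\nu)}},\qquad I_2(\nu)=\frac\pi{2\sqrt{2\sqrt\nu-\nu}}.
$$

The minima are $\pi$ at $\nu=\frac12$ and $\pi/2$ at $\nu=1$. By convexity, the minima and minimizers of the sums converge as well. In particular $V$, which equals $2(F(\mu_*/2)-D)$ by (B.3), has order $k$. Theorem 4.1(a) now gives

$$
\mathbb E\,\mathcal E\sim\pi\lambda_{k+1}\quad(v=2),\qquad\qquad\mathbb E\,\mathcal E\sim\frac\pi2\lambda_{k+1}\quad(v=3).
$$

The third view thus halves the error in the limit. For $v=3$, Theorem 3.1 with the best choice of $p$ gives about $3.75\lambda_{k+1}$, which exceeds even the true error for two views.

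## 6. Conclusions

One scalar equation describes the spectral error of randomized subspace iteration for every spectrum and every number of views. It always gives the median up to an absolute constant, and it gives the expectation with leading constant one when $V$ is large. The constants in Theorems 4.1(c) and 4.3 are explicit. We have not optimized $c$, $C$, $V_0$ or the decay rate $y^{-2}$ in Theorem 4.2.

## Appendix A. Proof of Theorem 4.3

All our upper bounds come from the following estimate.

**Theorem A.1 (Upper tail).** *Let $M$ be symmetric and let $0<\mu_1<\mu_2$ be admissible. Then*

$$
P_k(M)\le2\exp\Big(-\frac12\int_{\mu_1}^{\mu_2}\big(k+1-F(\mu)\big)\frac{d\mu}\mu\Big).
$$

*Proof.* Let $\mathcal T$ be the set of unit vectors with $y^*My\ge0$. We may assume it is nonempty. Put $R=(I-\mu_1M)^{-1}$ and $w=(g^*Rg)^{1/2}$. For $y\in\mathcal T$ we have $y^*R^{-1}y\le1$, so $g^*y\le w$ by Cauchy–Schwarz. Hence (2.2) gives, for $s\ge0$,

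$$
P_k(M)\,\mathrm e^{s^2/2}\le\mathbb E\exp\Big(-s\min_{\mathcal T}\|Gy\|-sg_0\Big)\le\mathbb E\mathrm e^{-s\|h\|}\;\mathbb E\mathrm e^{sw}.\tag{A.1}
$$

Let $f(s)=\int_0^\infty x^{k-1}\mathrm e^{sx-x^2/2}dx$. Integration by parts shows that $f(s)$ and $f(-s)$ both solve $f''=sf'+kf$. Abel's formula for their Wronskian reads

$$
f'(s)f(-s)+f(s)f'(-s)=2f(0)f'(0)\,\mathrm e^{s^2/2}.
$$

Here $f(s)/f(0)=\mathbb E\mathrm e^{s\|h\|}$ and $f'(s)/f'(0)=\mathbb E\mathrm e^{s\|\tilde h\|}$, with $\tilde h$ standard Gaussian in $\mathbb R^{k+1}$. Since $f(s)\ge f(-s)$, we obtain

$$\mathrm e^{s^2/2}\ge\mathbb E\mathrm e^{-s\|h\|}\;\mathbb E\cosh(s\|\tilde h\|).$$

Together with (A.1), this yields

$$
P_k(M)\,\mathbb E\cosh(s\|\tilde h\|)\le2\,\mathbb E\cosh(sw).
$$

Both sides are even in $s$. Average over a centered normal $s$ with variance $t=1-\mu_1/\mu_2$. This turns $\cosh(sx)$ into $\mathrm e^{tx^2/2}$, so

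$$
P_k(M)\Big(\frac{\mu_2}{\mu_1}\Big)^{(k+1)/2}\le2\det(I-tR)^{-1/2}=2\prod_j\Big(\frac{\mu_2(1-\mu_1a_j)}{\mu_1(1-\mu_2a_j)}\Big)^{1/2}.
$$

The product equals $\exp\big(\frac12\int_{\mu_1}^{\mu_2}F(\mu)\,d\mu/\mu\big)$. ∎

*Proof of Theorem 4.3.* Let $\Xi$ be the random variable in brackets in (4.2). Given $z>0$, choose $\tau>\lambda_{p+1}$ with $\tau^{2m-2}(\tau^2-\lambda_{p+1}^2)=z^2$. Then $\mathbb P[\Xi\ge z]=P_k(M_\tau)$.

Maximizing $(\lambda^2-\tau^2)/\lambda^{2m}$ over $\lambda$ shows that the entries of $M_\tau$ are at most $\gamma_m\tau^{2-2m}$. So $\mu=s\tau^{2m-2}/\gamma_m$ is admissible for $0<s<1$. The first $p$ singular values each contribute at most $1/(1-s)$ to $F(\mu)$. Each later one contributes at most $\gamma_m\lambda_j^{2m}/(sz^2)$. With $N=l+1$ and $T=\gamma_mS/z^2$, this gives

$$
k+1-F(\mu)\ge N-\frac{ps}{1-s}-\frac Ts.
$$

Take $s_1=T/N$ and $s_2=N/(k+1)$. If $s_1<s_2$, the integral of the right side against $ds/s$ over $[s_1,s_2]$ is at least

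$$N\log\frac{s_2}{s_1}-p\log\Big(1+\frac Np\Big)-N\ge N\log\frac{s_2}{s_1}-2N.$$

Theorem A.1 then gives

$$
\mathbb P[\Xi\ge z]\le2(z_0/z)^N,\qquad z_0=\mathrm e\sqrt{(k+1)\gamma_mS}/N.
$$

This also holds when $s_1\ge s_2$, because the right side then exceeds one. Now (4.2) follows from

$$
\int_0^\infty\min\{1,2(z_0/z)^N\}\,dz=2^{1/N}\frac N{N-1}z_0\qquad(N>1).\tag{A.2}
$$

For $m\ge2$ and $0\le x\le1$ we have $(1-x^m)^2\le1-x^m\le\frac m2(1-x^2)$. Therefore $\mathcal E^m\le\lambda_{p+1}^m+\sqrt{m/2}\;\Xi$. Finally, $m\gamma_m\le\frac12$ and $2^{1/3}\cdot\frac12\cdot\sqrt{5/4}<\frac34$. So (4.2) and Jensen's inequality give (4.3). ∎

## Appendix B. Proof of Theorem 4.2

We show that each sample lowers $D$ by one, up to an error controlled by $\omega$. A second potential $J$ keeps $\omega$ under control as samples are added.

### B.1. Properties of the potentials

Whenever $M$ is regular, we scale it so that $\mu_*=1$, and we write $\delta_j=d_j-1$ and $\kappa=d_1>1$. The condition $F'(1)=0$ gives

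$$
\sum a_jd_j^2=\sum d_j\delta_j=0,\qquad\sum d_j^2=D,\qquad\sum\delta_j^2=n-D,\qquad W=\sum d_j^3-D.\tag{B.1}
$$

Consequently,

$$
|\delta_j|\le\kappa\le\sqrt D,\qquad\kappa\le1+W^{1/3}\le2\omega,\qquad\omega^3\le\kappa D\le D^{3/2}.\tag{B.2}
$$

For admissible $\mu=1+\varepsilon$ we have $d_j(\mu)=d_j/(1-\varepsilon\delta_j)$. By (B.1),

$$
\chi(\varepsilon):=F(\mu)-D=\varepsilon^2\sum_j\frac{d_j\delta_j^2}{1-\varepsilon\delta_j}=\sum_j\frac{(d_j(\mu)-d_j)^2}{d_j(\mu)}.\tag{B.3}
$$

Since $\delta_j>-1$, termwise comparison shows that for $0<\varepsilon\le\frac12$,

$$
\chi(-\varepsilon)\le2\varepsilon^2W,\qquad\chi(-\varepsilon)\le6\chi(-\varepsilon/2),\qquad\chi(-\varepsilon)\le3\chi(\varepsilon).\tag{B.4}
$$

The last inequality assumes that $1+\varepsilon$ is admissible.

Fix $0<\theta\le\frac12$ and put $\bar\theta=-\log(1-\theta)\in[\theta,2\theta]$. For any symmetric $M$, define

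$$
J(M)=\inf_{\mu>0\text{ admissible}}\ \frac1{\bar\theta}\int_{(1-\theta)\mu}^\mu F(s)\,\frac{ds}s.
$$

Then $D\le J\le n$. If $M$ is not regular, letting $\mu\to0$ or $\mu\to\infty$ shows that $J=D$. Theorem A.1 and the first inequality in (B.4) give

$$
P_k(M)\le2\mathrm e^{-\bar\theta(k+1-J)/2},\qquad\text{and}\qquad J\le D+\frac\omega2\ \text{ when }\ \theta=\frac1{2\omega}.\tag{B.5}
$$

### B.2. The effect of one sample

In this subsection $g\in\mathbb R^n$ is standard Gaussian, and $M'$ is the compression of $M$ to $g^\perp$. By rotational invariance, we take $M$ diagonal. Let $R_\mu=(I-\mu M)^{-1}$ for admissible $\mu$. By block inversion, $(I-\mu M')^{-1}$, extended by zero on $g$, equals

$$
R_\mu-\frac{R_\mu gg^*R_\mu}{g^*R_\mu g}.\tag{B.6}
$$

**Lemma B.1 (Ratios of quadratic forms).** *Let $b_j>0$ and $b=\sum b_j$, with $\max b_j\le b/100$. Let $X=\sum c_jg_j^2/\sum b_jg_j^2$ for real $c_j$. Then $\|X\|_{24}\le C\sum|c_j|/b$. If $\sum c_j=0$, then also*

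$$
\|X\|_{24}\le\frac Cb\Big(\sum c_j^2\Big)^{1/2},\qquad|\mathbb EX|\le\frac C{b^2}\sum|c_j|\,|b_j-1|.
$$

*Proof.* Let $B=\sum b_jg_j^2$. Concavity of the logarithm gives

$$\mathbb E\mathrm e^{-tB}=\prod(1+2tb_j)^{-1/2}\le(1+tb/50)^{-50}.$$

Integrating against $t^{s-1}dt$ shows that $\mathbb EB^{-s}\le Cb^{-s}$ for $s=2$ and $s=48$. The norm bounds follow from Cauchy–Schwarz, with Minkowski's inequality or (2.3) applied to the numerator.

If $\sum c_j=0$, then

$$
\mathbb EX=\int_0^\infty\sum_jc_j\Big(\frac1{1+2tb_j}-\frac1{1+2t}\Big)\,\mathbb E\mathrm e^{-tB}\,dt.
$$

The difference in parentheses is at most $2t|b_j-1|$ in absolute value, and $\int_0^\infty t\,\mathbb E\mathrm e^{-tB}dt=\mathbb EB^{-2}$. ∎

**Lemma B.2 (One step for $D$).** *Suppose $D=D(M)>10^4$, and let $\eta=D(M')-D+1$. Then*

$$
|\mathbb E\eta|\le C\omega^3/D^2,\qquad\|\eta\|_4\le C\omega^2/D.
$$

*Proof.* Suppose first that $M$ is regular.

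*Step 1: exact formulas.* Define

$$
\Delta=\operatorname{diag}(\delta_j),\quad K=\Delta+\Delta^2,\quad\sigma=\|K\|_{\rm F},\quad u=\frac{R_1^{1/2}g}{\|R_1^{1/2}g\|},\quad\Pi=I-uu^*.
$$

Then $\operatorname{tr}K=0$, $\operatorname{tr}(\Delta K)=W$ and $\sigma^2\le\kappa W\le2\omega^4$. Put $Y=u^*\Delta u$, $Z=\|\Delta u\|^2\ge Y^2$ and $\xi=|Y|/\sigma$. By (B.2), Lemma B.1 applies with $b_j=d_j$. It gives

$$
|\mathbb EY|\le\frac{CW}{D^2},\quad\|\xi\|_{24}\le\frac CD,\quad\|Z\|_{24}\le\frac{CW}D,\quad\big\|\,\|Ku\|^2\big\|_{24}\le\frac{C\kappa\sigma^2}D.\tag{B.7}
$$

At $\mu=1$ the matrix (B.6) is $R_1^{1/2}\Pi R_1^{1/2}$. So $(I-M')^{-1}$ has eigenvalues $d_j'=1+\delta_j'\in(0,\kappa]$, where the $\delta_j'$ are the eigenvalues of $\Delta'=\Pi\Delta\Pi$ on $u^\perp$. Their sum is $\sum d_j'=D-1-Y$.

With $w=\Pi\Delta u$ we have $\|w\|^2=Z-Y^2$ and

$$K':=\Delta'+\Delta'^2=\Pi K\Pi-ww^*.$$

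Using $\|\Delta\|\le\kappa$ and $\|Ku\|\le\kappa\sqrt Z$, we find

$$
\begin{aligned}
\varphi&:=\operatorname{tr}K'=-Y-2Z+Y^2,\\
\sigma'&:=\|K'\|_{\rm F}\ge\sigma-2\|Ku\|-Z,\\
W'&:=\operatorname{tr}(\Delta'K')=W-2u^*\Delta Ku+Y\,u^*Ku-w^*\Delta w\ge W-4\kappa Z.
\end{aligned}
$$

Expanding as in (B.3) gives $\eta=-Y-H$, where

$$
H=\sup_\varepsilon\Big(-\varepsilon\varphi-\varepsilon^2\sum_j\frac{d_j'\delta_j'^2}{1-\varepsilon\delta_j'}\Big)
$$

and $1+\varepsilon$ ranges over the admissible values for $M'$. Taking $\varepsilon=0$ shows $H\ge0$. Since $D(M')\ge0$, we also have $H\le\sum d_j'\le D$.

*Step 2: bounding $H$.* The sum in the definition of $H$ has positive denominators, so it is at least

$$
\Sigma_\varepsilon:=\sum_j\frac{d_j'\delta_j'^2}{1+|\varepsilon\delta_j'|}\ge\max\Big\{\frac{W'}{1+|\varepsilon|\kappa},\ \frac{\sigma'^2}{\kappa+|\varepsilon|\sigma'}\Big\}.
$$

The second lower bound follows from Cauchy–Schwarz:

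$$\sigma'^4\le\Sigma_\varepsilon\sum_jd_j'^3\delta_j'^2(1+|\varepsilon\delta_j'|)\le\Sigma_\varepsilon\,(\kappa\sigma'^2+|\varepsilon|\sigma'^3).$$

Let $\mathcal G$ be the event that $\xi\le\frac1{24}$, $\kappa Z\le W/24$ and $\|Ku\|\le\sigma/4$. By (B.7), Markov's inequality and (B.2), its complement has probability at most $C(\kappa/D)^{24}\le CD^{-12}$.

On $\mathcal G$ we have $W'\ge W/2$ and $\sigma\le2\sigma'+2Z$. Hence $|\varphi|\le\xi\sigma+2Z\le2\xi\sigma'+3Z$. Averaging the two lower bounds on $\Sigma_\varepsilon$ gives

$$
H\le\frac\kappa2\sup_{z\ge0}\Big(4\xi z-\frac{z^2}{1+z}\Big)+\frac W{4\kappa^2}\sup_{z\ge0}\Big(\frac{12\kappa Z}Wz-\frac{z^2}{1+z}\Big),
$$

where we substituted $z=|\varepsilon|\sigma'/\kappa$ and $z=|\varepsilon|\kappa$, respectively. For $0\le\alpha\le\frac12$ we have $\alpha z-z^2/(1+z)\le\alpha^2/2$. So $H\le4\kappa\xi^2+18Z^2/W$ on $\mathcal G$, and

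$$
\|H\|_4\le C(\kappa+W)/D^2+CD\cdot D^{-3}\le C\omega^3/D^2.
$$

Together with (B.7), this proves the lemma for regular $M$.

*Step 3: the remaining cases.* If $M\preceq0$, the kernel almost surely loses one dimension, so $\eta=0$. If $M$ is a positive multiple of $I$, then again $\eta=0$.

Otherwise $\operatorname{tr}M\ge0$, $D=n$ and $\eta\le0$. Let $s$ decrease to $\operatorname{tr}M/n$. The matrix $M-sI$ is eventually regular. The tangent to its function $F$ at zero gives

$$n-D(M-sI)\le\frac{ns-\operatorname{tr}M}{a_1-s}\to0.$$

By (B.1), its value of $\omega$ tends to one. Its increment $\eta_s$ satisfies $0\ge\eta\ge\eta_s-(n-D(M-sI))$, so the bounds pass to the limit. ∎

**Lemma B.3 (One step for $J$).** *Let $x\ge1/\theta$ and suppose $J(M)-D(M)\le42x$. Then $\omega^2\le Cx/\theta$. If also $D\ge C_0x$, for a suitable absolute constant $C_0$, then $J(M')\le J(M)-1+\zeta$ for a random variable $\zeta$ with*

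$$
|\mathbb E\zeta|\le\frac{Cx^2}{\theta D^2},\qquad\|\zeta\|_4\le\frac{Cx}{\theta D}.
$$

*Proof.* If $M$ is not regular, then $\omega=1$ and $\zeta=0$ works. Suppose $M$ is regular.

The average defining $J$ tends to $n$ as $\mu\to0$, is below $n$ for small $\mu$, and diverges as $\mu\to1/a_1$. It therefore has an interior minimizer $\mu_2$. Stationarity gives $F(\mu_1)=F(\mu_2)$, where $\mu_1=(1-\theta)\mu_2$. Thus $\mu_1=1-\alpha$ and $\mu_2=1+\beta$, with $0<\alpha\le\theta$ and $\beta>0$. Put $\chi_0=\chi(-\alpha)=\chi(\beta)$.

If $\beta>3\alpha$, then (B.4) and convexity give $\chi_0\le3\chi(\alpha)\le3(\alpha/\beta)\chi_0<\chi_0$, which is impossible. So $\theta=(\alpha+\beta)/(1+\beta)\le4\alpha$. By (B.4), $F-D\ge\chi_0/6$ on $[1-\alpha,1-\alpha/2]$. Therefore

$$
42x\ge J-D\ge\frac1{2\theta}\cdot\frac\alpha2\cdot\frac{\chi_0}6\ge\frac{\chi_0}{96}.
$$

On the other hand, (B.2) and (B.3) give $\chi_0\ge\alpha^2W/(1+2\alpha\omega)$. Hence $\omega^3\le1+Cx/\theta^2+Cx\omega/\theta$. Since $\theta x\ge1$, it follows that $\omega^2\le Cx/\theta$, and in particular $\kappa\le Cx$.

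Taking traces in (B.6), and using $\mu\,dR_\mu/d\mu=R_\mu^2-R_\mu$, we get

$$
\operatorname{tr}(I-\mu M')^{-1}=F(\mu)-1-\mu\frac d{d\mu}\log(g^*R_\mu g).
$$

Put $b_j=d_j(\mu_2)$, $\tilde b_j=d_j(\mu_1)$ and $c_j=\tilde b_j-b_j$, so that $\sum c_j=0$ and $\sum b_j\ge D$. Average the last display over $[\mu_1,\mu_2]$ and use $\log t\le t-1$. This gives $J(M')\le J-1+\zeta$ with

$$
\zeta=\frac1{\bar\theta}\,\frac{\sum c_jg_j^2}{\sum b_jg_j^2}.
$$

By (B.3),

$$\sum\frac{(b_j-d_j)^2}{b_j}=\sum\frac{(\tilde b_j-d_j)^2}{\tilde b_j}=\chi_0.$$

It follows that $b_j,\tilde b_j\le\chi_0+2\kappa\le Cx$, and then that $\sum c_j^2\le Cx^2$.

Also $b_j/\tilde b_j=1+\theta(b_j-1)$, so $c_j=-\theta\tilde b_j(b_j-1)$. Therefore

$$
\sum|c_j|\,|b_j-1|=\frac1\theta\sum\frac{c_j^2}{\tilde b_j}\le\frac{2\chi_0}\theta\Big(1+\max_j\frac{b_j}{\tilde b_j}\Big)\le Cx^2.
$$

For $C_0$ large enough, Lemma B.1 applies and gives both bounds. ∎

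### B.3. The effect of all samples

**Theorem B.4 (Lower tail).** *Let $0<\theta\le\frac12$ and $x>0$. If $J(M)-D(M)\le40x$ and $k\le D(M)-x$, then*

$$1-P_k(M)\le C(\theta x)^{-2}.$$

*Proof.* We may assume that $\theta x$ exceeds a large absolute constant, since otherwise the bound is trivial.

Let $M^{(i)}$ be the compression of $M$ to the kernel of the first $i$ rows of $G$, with associated values $D_i$, $J_i$ and $\omega_i$. Given those rows, $M^{(i+1)}$ is the compression of $M^{(i)}$ to a uniformly random hyperplane. So Lemmas B.2 and B.3 apply conditionally.

Put $n_i=D_0-x/2-i$. For $i\le k$ we have $n_i\ge x/2>10^4$. Put $N=C_1x/\theta$, where the absolute constant $C_1\ge C_0$ is chosen below. Let $i_1$ be the number of indices $0\le i<k$ with $n_i\ge N$.

Let $i_*$ be the first index $i\le k$ at which

$$
D_i<n_i,\qquad\text{or}\qquad i\le i_1\ \text{ and }\ J_i>J_0+x-i.
$$

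Set $i_*=\infty$ if there is no such index. In that case $D_k>0$, so $M^{(k)}$ is not negative definite. Hence $1-P_k(M)\le\mathbb P[i_*<\infty]$.

For $i<\min(i_*,k)$ we have $D_i\ge n_i$ and $\omega_i^2\le D_i$. If also $i<i_1$, then $J_i-D_i\le42x$ and $D_i\ge C_0x$. Lemma B.3 then applies and gives $\omega_i^2\le CN$.

Consider the increments $\eta_i$ of Lemma B.2 for $i<k$, set to zero for $i\ge i_*$. The absolute values of their conditional means sum to at most

$$
C\sum_{n_i\ge N}\frac{N^{3/2}}{n_i^2}+C\sum_{n_i<N}n_i^{-1/2}\le C\sqrt N.
$$

Similarly,

$$
\sum_i\|\eta_i\|_4^2\le C\sum_{n_i\ge N}\frac{N^2}{n_i^2}+C\sum_{n_i<N}1\le CN.
$$

Next consider the increments $\zeta_i$ of Lemma B.3 for $i<i_1$, again set to zero for $i\ge i_*$. The absolute values of their conditional means sum to at most $Cx^2/(\theta N)=Cx/C_1$. Choose $C_1$ so that this is at most $x/2$. Moreover,

$$\sum_i\|\zeta_i\|_4^2\le\frac{Cx^2}{\theta^2N}\le CN.$$

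Since $\sqrt N=x\sqrt{C_1/(\theta x)}$ and $\theta x$ is large, the conditional means of the $\eta_i$ contribute at most $x/4$.

By (2.3), the partial sums of both centered sequences stay in $[-x/4,x/4]$, except with probability at most $CN^2/x^4\le C(\theta x)^{-2}$. When they do,

$$
D_i\ge D_0-i-\frac x2\ \text{ for }i\le\min(i_*,k),\qquad J_i\le J_0-i+x\ \text{ for }i\le\min(i_*,i_1).
$$

These inequalities rule out $i_*<\infty$. ∎

*Proof of Theorem 4.2.* Use (2.1) and take $\theta=1/(2\omega)$. If $k\ge D+y\omega$, then (B.5) gives

$$P_k(M_\tau)\le2\mathrm e^{-(y-1/2)/4}\le3\mathrm e^{-y/4}.$$

If $k\le D-y\omega$, apply Theorem B.4 with $x=y\omega$.

For the bound on $\omega$ we may assume that $M_\tau$ is regular. By (B.1), we can define

$$
L:=\sum_{\delta_j<0}d_j|\delta_j|=\sum_{\delta_j>0}d_j\delta_j.\tag{B.8}
$$

The first sum is at most $D-r$, and the second is at least $(\kappa-1)^2$. Hence $W\le L+(\kappa-1)L\le L+L^{3/2}$. It follows that $\omega\le1+\sqrt L\le1+\sqrt{D-r}$. ∎

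## Appendix C. Proof of Theorem 4.1

### C.1. Changing the tolerance

Let $M^{[u]}$ be obtained from $M$ by multiplying its negative eigenvalues by $\mathrm e^u$, and let $F^{[u]}$ be the corresponding function $F$. The admissible interval does not change. Comparing diagonal entries gives, for $u\ge0$,

$$
M_{\tau\mathrm e^{u/2}}\preceq M_\tau^{[u]},\qquad M_{\tau\mathrm e^{-u/2}}\succeq M_\tau^{[-u]}.\tag{C.1}
$$

If $\mu>0$ is admissible, then termwise $F^{[u]}\le F(\mu)$ on $[\mu\mathrm e^{-u},\mu]$. Theorem A.1 therefore gives

$$
\mathbb P[\mathcal E\ge\tau\mathrm e^{u/2}]\le2\mathrm e^{-u(k+1-D(\tau))/2}\qquad(u\ge0).\tag{C.2}
$$

Now let $M$ be regular with $\mu_*=1$, and define $L$ by (B.8). Then $V=2\chi(-\frac12)$ and $V\le2L$. Also $W\le(1+\kappa)V\le3\omega V$, so

$$
\omega^2\le1+3V.\tag{C.3}
$$

For $a<0$, the function $\phi(s)=1/(1+\mathrm e^s|a|)$ satisfies $-\phi'=\phi(1-\phi)$. The logarithmic derivative of $\phi(1-\phi)$ lies in $[-1,1]$. Summing over the negative eigenvalues and using $2\mathrm e<6$, we obtain

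$$
\frac L6\le\frac{F(\mu)-F^{[u]}(\mu)}u\le6L\qquad\text{for }0<|u|\le1\text{ and admissible }\mu\in[\tfrac12,\tfrac32].\tag{C.4}
$$

**Lemma C.1 (Lowering the tolerance).** *If $M$ is regular and $D(M)\ge k$, then for all $u>0$,*

$$
1-P_k(M^{[-u]})\le\frac{C\omega^2}{\min(uL,V)^2}.
$$

*Proof.* By monotonicity it suffices to treat $u\le V/(2L)$, which implies $u\le1$. We may also assume $uL\ge\omega$, since otherwise the bound is trivial. Put $x=uL/6$.

On the admissible part of $[\frac12,\frac32]$, (C.4) gives $F^{[-u]}\ge D+x$. Elsewhere, convexity and (B.4) give $F^{[-u]}\ge F\ge D+V/6\ge D+x$. Hence

$$D(M^{[-u]})\ge D+x\ge k+x.$$

Take $\theta=1/(2\omega)$ and average over $[1-\theta,1]$. By (B.4) and (C.4),

$$J(M^{[-u]})\le D+\omega/2+6uL\le D+39x.$$

Theorem B.4 now gives the result. ∎

### C.2. The three assertions

*Proof of Theorem 4.1.* Let $M$ be $M_\rho$, scaled so that $\mu_*=1$.

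**Part (c).** Combine (C.2) with (A.2), taking $N=s+1$.

**Part (a).** Take $\theta=1/(2\omega)$. For $0<u\le1$, (B.4) and (C.4) give $J(M^{[u]})\le D+\omega/2-uL/6$. By (C.1) and (B.5),

$$
\mathbb P[\mathcal E\ge\rho\mathrm e^{u/2}]\le3\mathrm e^{-uL/(24\omega)}\qquad(0<u\le1),
$$

where the bound is trivial if $uL<3\omega$.

Next, (C.1) and (C.4) give $D(\rho\mathrm e^{1/2})\le k+\frac12-L/6$. So for $u\ge2$, (C.2) bounds the same probability by $2\mathrm e^{-uL/24}$. Using monotonicity for $1\le u\le2$, we conclude that it is at most $3\mathrm e^{-uL/(48\omega)}$ for every $u>0$.

By (C.3) and $L\ge V/2$, we have $L\ge48\omega$ if $V_0$ is large. Then

$$
\mathbb E\Big(\frac{\mathcal E}\rho-1\Big)_+\le\frac32\int_0^\infty\mathrm e^{u/2-uL/(48\omega)}\,du\le\frac{C\omega}L.
$$

In the other direction, (C.1) and Lemma C.1 give

$$
\mathbb E\Big(1-\frac{\mathcal E}\rho\Big)_+=\frac12\int_0^\infty\mathrm e^{-u/2}\,\mathbb P[\mathcal E<\rho\mathrm e^{-u/2}]\,du\le\frac{C\omega}L+\frac{C\omega^2}{V^2}.
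$$

Both bounds are at most $C\omega/V$. Finally, $\omega\le2\sqrt V$ by (C.3).

**Part (b).** The upper bound is (C.2) with $\tau=\rho$ and $\mathrm e^{u/2}=64$. For the lower bound, (C.1) shows that it suffices to find $u\le C$ with $P_k(M^{[-u]})\ge\frac34$.

By Lemma C.1 and (C.3), we can choose $V_0$ so that every regular matrix $\widetilde M$ satisfies

$$
D(\widetilde M)\ge k\ \text{ and }\ V(\widetilde M)\ge V_0\quad\Longrightarrow\quad P_k(\widetilde M^{[-1]})\ge\tfrac34.\tag{C.5}
$$

We may therefore assume $V<V_0$, and then $\kappa\le C$. Since $D<k+1$, we have $a_j<0$ for $j>k$. Let $\Gamma\ge2$ be a large absolute constant.

*Case 1: $d_{k+1}\le1/\Gamma$.* By (B.1), $\sum_j(2d_j-d_j^2)=k+\frac12$. Each term is at most one, so $\sum_{j>k}d_j\ge\frac14$.

Let $\widetilde M=M^{[-2\log\Gamma]}$, with eigenvalues $\tilde a_j$. Set $x_j=d_j$ for $j\le k$ and $x_j=\Gamma d_j\le1$ for $j>k$. Then $\sum\tilde a_jx_j^2\ge\sum a_jd_j^2=0$. For admissible $\mu$,

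$$\frac1{1-\mu\tilde a_j}\ge2x_j-(1-\mu\tilde a_j)x_j^2.$$

Summing over $j$ gives

$$
D(\widetilde M)\ge\sum_j(2x_j-x_j^2)\ge D+(\Gamma-2)\sum_{j>k}d_j\ge k+\frac\Gamma4.
$$

If $V(\widetilde M)\ge V_0$, apply (C.5). Otherwise $\omega(\widetilde M)^2\le1+3V_0$. Then (B.5) and Theorem B.4 with $x=\Gamma/4$ give $P_k(\widetilde M)\ge\frac34$, provided $\Gamma$ is large enough. This fixes $\Gamma$.

*Case 2: $d_{k+1}>1/\Gamma$.* Let $S_+$ be the sum of the positive $a_j$. Let $S_-$ be the sum of $|a_j|$ over the negative $a_j$ with $j\le k+1$. By (B.1), $\sum_{j\le k+1}a_jd_j^2\ge0$, so $S_-\le(\kappa\Gamma)^2S_+$.

The kernel of $G$ meets the span of the first $k+1$ eigenvectors in a uniformly random line. Hence

$$
P_k(M^{[-u]})\ge\mathbb P[X_+\ge\mathrm e^{-u}X_-],\qquad X_\pm=\sum_{j\le k+1}(\pm a_j)_+\,g_j^2.
$$

Markov's inequality gives $\mathbb P[X_->8S_-]\le\frac18$ and

$$
\mathbb P[X_+\le S_+/200]\le\mathrm e^{1/2}\,\mathbb E\mathrm e^{-100X_+/S_+}\le\sqrt{\mathrm e/201}<\tfrac18.
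$$

Taking $\mathrm e^u=1600(\kappa\Gamma)^2$ completes the proof. ∎

## References

1. D. Akhtiamov, R. Ghane and B. Hassibi, *A precise performance analysis of the randomized singular value decomposition*, arXiv:2510.06490, 2025.
2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).
3. E. K. Bjarkason, *Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views*, arXiv:1804.07531, 2018.
4. D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. 1 (1973).
5. E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.
6. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.
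7. M. Gu, *Subspace iteration randomization and singular value problems*, SIAM J. Sci. Comput. 37 (2015).
8. O. Guédon, A. E. Litvak, K. Tatarko and B.-H. Vritsiou, *On random diameters of convex bodies*, arXiv:2609.24131, 2026.
9. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).
10. A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, *Random sections of ellipsoids and the power of random information*, arXiv:1901.06639, 2019.
11. M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, arXiv:1308.5265, 2013.
12. C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NIPS, 2015.
13. A. Nica and R. Speicher, *On the multiplication of free N-tuples of noncommutative random variables*, Amer. J. Math. 118 (1996).
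14. M. Ravichandran, *Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem*, Int. Math. Res. Not. (2020).
15. N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).
16. M. Stojnic, *Lifting $\ell_1$-optimization strong and sectional thresholds*, arXiv preprint, 2013.
17. J. A. Tropp and R. J. Webber, *Randomized algorithms for low-rank matrix approximation: design, analysis, and applications*, arXiv:2306.12418, 2023.
18. C. Wang and A. Townsend, *Beyond singular value gaps in randomized subspace approximation*, arXiv:2603.01191, 2026.
19. R. Witten and E. Candès, *Randomized algorithms for low-rank matrix factorizations: sharp performance bounds*, Algorithmica 72 (2015).
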